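# Optimal Estimation of the Mean for General Stationary Processes with Unknown Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of the accuracy of the best linear unbiased estimator (BLUE) of the mean survives when nothing is known about the covariance. We propose an estimator with no tuning parameter, the value of a zero-sum game on the Hankel matrix of the data. For every covariance stationary process and every sample size, its mean squared error is at most four times that of the best weighted average of a third of the sample. Against linear estimators with $m$ weights and gain at most $K$, the best possible risk ratio from $n$ observations has exact order $1+K^2(m/n)^4$ for $3\le m\le n/3$, and is infinite for $n\le 2m-3$. The unrestricted BLUE cannot be matched uniformly, even over Gaussian ARMA(2,2) processes. Under a one-sided shape condition that allows long memory, anti-persistence of any order and spectral gaps, our estimator does match it, up to constant factors in risk and sample size. Finally, a modified estimator attains the efficiency bound of Adenstedt (1974) for every memory parameter without a parametric model.

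## 1 Introduction

The mean of a stationary series is a basic quantity in economics, finance, hydrology and simulation. The accuracy with which it can be estimated varies enormously with the dependence. It is worse than root-$n$ under long memory, better than root-$n$ under anti-persistence, and exponentially good when the spectrum has a gap at the origin. The benchmark is the BLUE, which is also the minimax estimator for a Gaussian process with known covariance. It is infeasible, because its weights depend on that covariance.

The literature has dealt with this difficulty by restricting the spectrum. Grenander (1954) showed that the sample mean is asymptotically efficient when the spectral density is positive and continuous. Vitale (1973) and Adenstedt (1974) found efficient weights when the density behaves like a known power at the origin, and Samarov and Taqqu (1988) studied the inefficiency of the sample mean in that case. Dahlhaus (1995) made such weights feasible under long memory by estimating the exponent. Ginovyan (2026) surveys the subject. Recently, Takabatake, Yu and Zhang (2025), henceforth TYZ, proved that the exact maximum likelihood estimator (MLE) attains Adenstedt's bound for all memory types in a correctly specified parametric Gaussian model. All these results are asymptotic and prescribe the form of the spectrum near zero. They leave open what can be achieved from one record when the covariance is entirely unknown.

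Data-driven filters have been studied in other fields. Capon (1969) and Li and Stoica (1996) choose a filter by minimizing an empirical output variance. Juditsky and Nemirovski (2009) and Ostrovskii (2024) mimic an unknown filter for signal recovery in Gaussian white noise, at a logarithmic cost. We borrow from them the idea of comparing two norm-constrained filters through the commutativity of convolution. Barré, Taylor and d'Aspremont (2020) and Ruth and Bindel (2024) bound the residuals of adaptive averages for contractive iterations and quasi-periodic orbits. To our knowledge, no oracle inequality for the mean that is valid for all stationary processes has been given.

We introduce the *Hankel estimator* and make four contributions. First, we prove a finite-sample oracle inequality with no remainder term. It requires neither Gaussianity, ergodicity, nor a spectral density. Second, we prove an inequality against the BLUE itself that is uniform over all memory parameters. Third, we find the exact order of the price of not knowing the covariance, and show that both restrictions on the oracle, on its length and on its gain, are necessary. Fourth, we show that exact asymptotic efficiency can be combined with an oracle inequality if and only if the constant in that inequality is allowed to diverge.

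Section 2 defines the estimator and states the results, Section 3 gives examples, and Section 4 concludes. Proofs are in Appendix A and auxiliary lemmas in Appendix B.

## 2 Hankel Estimator and Optimality Properties

### 2.1 Notation and Hankel Estimator

Let $\{X_t\}_{t\in\mathbb Z}$ be a real covariance stationary process ("stationary" below) with mean $\mu$ and spectral measure $F$, so that
$$\mathrm{Cov}(X_t,X_0)=\int_{-\pi}^{\pi}e^{it\omega}F(d\omega).$$
We observe $X_1,\dots,X_n$. An estimator is a Borel function of these observations.

A *filter* of length $m$ is a vector $w=(w_0,\dots,w_{m-1})\in\mathbb R^m$ with $\sum_jw_j=1$. We write $w(\omega):=\sum_jw_je^{ij\omega}$ and call $\max_\omega|w(\omega)|$ the *gain* of $w$. Convolution is denoted by $*$. The flat filter $k_\ell:=(1/\ell,\dots,1/\ell)$ satisfies $|k_\ell(\omega)|=|\sin(\ell\omega/2)|/|\ell\sin(\omega/2)|$.

Let $\mathcal W_m$ be the set of filters of length $m$. For $K\ge1$, let $\mathcal W_m^K$ be the compact convex subset of filters with gain at most $K$. Every filter with nonnegative weights, including Adenstedt's, lies in $\mathcal W_m^1$. Define
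$$v_m(F):=\min_{w\in\mathcal W_m}\int|w(\omega)|^2F(d\omega),\qquad v_m^K(F):=\min_{w\in\mathcal W_m^K}\int|w(\omega)|^2F(d\omega).$$
Thus $v_m(F)$ is the variance of the BLUE from $m$ observations. Both quantities are nonincreasing in $m$. Both minima are attained at symmetric filters, because averaging $w$ with its reversal does not increase $|w(\omega)|$.

Put $N:=\lceil n/2\rceil$ and
$$\mathcal H(u,w):=\sum_{i,j=0}^{N-1}u_iw_jX_{i+j+1},\qquad \widehat\mu_n^K:=\min_{w\in\mathcal W_N^K}\ \max_{u\in\mathcal W_N^K}\mathcal H(u,w).\tag{1}$$
We call $\widehat\mu_n:=\widehat\mu_n^1$ the **Hankel estimator**. It is the value of a convex program.

**Remark 2.1.** Without the gain constraint, the critical value of $\mathcal H$ is the sequence transformation of Shanks (1955). For $n=3$, the estimator $\widehat\mu_3$ equals $X_2$ if $X_2$ lies between $X_1$ and $X_3$. Otherwise it equals Aitken's value $(X_1X_3-X_2^2)/(X_1-2X_2+X_3)$.

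### 2.2 Oracle Inequalities for the Hankel Estimator

Our first main result needs no assumption beyond stationarity.

**Theorem 2.1.** *For every stationary process, every $n\ge1$, $K\ge1$ and $1\le m\le N$,*
$$\mathbb E(\widehat\mu_n^K-\mu)^2\le K^2\,\frac{2N-m}{N-m+1}\,v_m^K(F).\tag{2}$$
*The Hankel estimator satisfies*
$$\mathbb E(\widehat\mu_n-\mu)^2\le4\,v^1_{\lceil n/3\rceil}(F)\tag{3}$$
*and, simultaneously for all $m$ and $K$ with $27m\sqrt K\le n$,*
$$\mathbb E(\widehat\mu_n-\mu)^2\le4\,v_m^K(F).\tag{4}$$

The proof is in Section A.1. No estimator with fixed weights satisfies (3) for $n\ge7$, whatever constant replaces 4. Indeed, a random sinusoid with frequency in $[\pi/2,\pi]$ has $v_3^1=0$, while a fixed filter annihilates only finitely many frequencies.

For Gaussian data, the benchmark in (3) also covers nonlinear competitors. Call $T:\mathbb R^m\to\mathbb R$ *passive* if adding a constant $c$ to the data adds $c$ to $T$, and adding a sinusoid $a\cos(\omega t+\phi)$ changes $T$ by at most $|a|$. Every translation equivariant estimator that is nondecreasing in each observation is passive. Examples are weighted averages, medians, trimmed means and the Hodges–Lehmann estimator.

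**Corollary 2.2 (Optimality at every Gaussian process).** *The Hankel estimator is passive. For every stationary Gaussian process and every $m$,*
$$\mathbb E(\widehat\mu_{3m}-\mu)^2\le4\min_{T\text{ passive}}\mathbb E\big(T(X_1,\dots,X_m)-\mu\big)^2.$$
*The minimum, in which $T$ may depend on $F$, equals $v_m^1(F)$.*

**Remark 2.2.** A bound on the gain amounts to robustness of the BLUE. For $\tau>0$, the minimax theorem of Sion (1958) gives
$$\sup_{G}v_m(F+G)=\min_{w\in\mathcal W_m}\Big\{\int|w(\omega)|^2F(d\omega)+\tau\max_\omega|w(\omega)|^2\Big\},$$
where $G$ ranges over spectral measures of mass at most $\tau$. Suppose that the variance of the BLUE stays below $r$ whenever an uncorrelated stationary noise of variance at most $r/K^2$, with known spectrum, is added. Then $v_m^K(F)\le r$, and by (4) the Hankel estimator has risk at most $4r$ once $n\ge27m\sqrt K$.

We next remove the restriction on the gain altogether. The following condition says that the spectral density of the differenced series is nondecreasing up to a factor $D$.

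**Assumption 1.** $F$ has a density $f$, and $g(\omega):=\sin^2(\omega/2)f(\omega)$ satisfies $g(\omega)\le Dg(\omega')$ for all $0<\omega\le\omega'<\pi$.

The condition requires no smoothness, and places no limit on how fast $f$ vanishes at the origin.

**Theorem 2.3.** *Under Assumption 1, for every $n\ge12$,*
$$\mathbb E(\widehat\mu_n-\mu)^2\le712\,D\,v_{\lfloor n/12\rfloor}(F).$$

The proof is in Section A.3. The estimator does not use $D$. We have not optimized the numerical constants.

### 2.3 Lower Bounds and the Price of an Unknown Covariance

Let $\rho(n,m,K)$ be the infimum of the numbers $\rho$ for which some estimator $T$ satisfies
$$\mathbb E\big(T(X_1,\dots,X_n)-\mu\big)^2\le\rho\,v_m^K(F)\quad\text{for every stationary process},$$
with $\inf\emptyset=\infty$. The estimator may depend on $m$ and $K$.

**Theorem 2.4.** *Let $K\ge1$.*

*(i) $\rho(n,m,K)<\infty$ if $n\ge2m-1$, and $\rho(n,m,K)=\infty$ if $n\le2m-3$.*

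*(ii) There are absolute constants $c,C>0$ such that, for $3\le m\le n/3$,*
$$c\,\{1+K^2(m/n)^4\}\le\rho(n,m,K)\le C\,\{1+K^2(m/n)^4\}.$$

Thus ignorance of the covariance costs half the sample before any finite guarantee is possible. A bounded ratio requires $n$ to be at least of order $m\sqrt K$. By (4), the Hankel estimator achieves this for all $m$ and $K$ at once.

The lower bounds in Theorem 2.4 use non-Gaussian processes. Gaussianity removes neither obstruction.

**Theorem 2.5.** *(i) There is an absolute constant $c>0$ with the following property. For every $n$, every estimator $T$ and every $\eta>0$, some stationary Gaussian ARMA(2,2) process of variance at most 2 has*
$$v_3(F)\le\eta\quad\text{and}\quad\mathbb E(T-\mu)^2\ge c.$$

*(ii) If $n\le3p$, every estimator has positive risk at some stationary Gaussian process with $v^1_{2p+1}(F)=0$.*

By (i), no sample size is enough to compete uniformly with the BLUE from three observations. The proofs are in Sections A.4 and A.5.

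### 2.4 Asymptotic Efficiency

To attain the exact constant of the BLUE, we need a local condition on the spectrum.

**Assumption 2.** The process is Gaussian, and the density $f$ of the absolutely continuous part of $F$ satisfies $\int\log f>-\infty$. In a neighborhood of zero, $F$ is absolutely continuous and $f(\omega)=|\omega|^{-\alpha}L(|\omega|)$, where $\alpha<1$ and $L$ is slowly varying at zero.

Away from the origin, $F$ may have zeros, poles, atoms and a singular continuous part. With $\mathrm B$ the beta function, Adenstedt's filter $a_n^\lambda$ has weights
$$a^\lambda_{n,j}:=\binom{n-1}{j}\frac{\mathrm B(j+\lambda,\,n-1-j+\lambda)}{\mathrm B(\lambda,\lambda)},\qquad0\le j<n.$$
We use the following result of Adenstedt (1974). For the density $f_\alpha(\omega):=|1-e^{i\omega}|^{-\alpha}$ with $\alpha<1$, the BLUE has weights $a_n^{\lambda_0}$, where $\lambda_0:=1-\alpha/2$, and
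$$v_n(f_\alpha)\sim\kappa(\alpha)n^{\alpha-1},\qquad\kappa(\alpha):=\frac{2\pi\,\Gamma(1-\alpha)}{\mathrm B(\lambda_0,\lambda_0)}.\tag{5}$$

Following the idea of Dahlhaus (1995), we substitute an estimate of $\lambda_0$ into these weights. We use a standard ratio of wavelet variances. Fix a nonzero real $C^\infty$ function $\psi$ with compact support in $(0,1)$ and $\psi(1-x)=-\psi(x)$, and put
$$Q_\ell:=\frac1{n-\ell}\sum_{t=1}^{n-\ell}\Big(\frac1\ell\sum_{j=0}^\ell\psi(j/\ell)X_{t+j}\Big)^2.$$
For $n\ge5$ and $\ell=\lfloor\sqrt n\rfloor$, define
$$\widehat\lambda:=\frac12+\frac12\Big|\log_2\frac{Q_\ell}{Q_{2\ell}}\Big|,\qquad\check\mu_n:=\sum_{j=0}^{n-1}a^{\widehat\lambda}_{n,j}X_{j+1},$$
with $\widehat\lambda:=1$ if $Q_\ell Q_{2\ell}=0$.

We then protect $\check\mu_n$ against a failure of Assumption 2. Let $\Delta_n$ be the Hankel estimator of the last $\lceil n/3\rceil$ observations minus that of the first $\lceil n/3\rceil$. For any positive sequence $\Lambda_n\to\infty$, set
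$$\widetilde\mu_n:=\mathrm{median}\big\{\widehat\mu_n-\Lambda_n|\Delta_n|,\ \check\mu_n,\ \widehat\mu_n+\Lambda_n|\Delta_n|\big\}.$$

**Theorem 2.6.** *(i) For every stationary process and every $n\ge5$,*
$$\mathbb E(\widetilde\mu_n-\mu)^2\le(2+4\Lambda_n)^2\,v^1_{\lceil n/9\rceil}(F).$$

*(ii) Under Assumption 2, $v_n(F)\sim\kappa(\alpha)f(1/n)/n$, and $\widetilde\mu_n$ differs from the BLUE by $o_{\mathbb P}(v_n(F)^{1/2})$. In particular,*
$$v_n(F)^{-1/2}(\widetilde\mu_n-\mu)\to\mathcal N(0,1)\quad\text{in law}.$$

*(iii) Let $T_n$ be any estimators that differ from the BLUE by $o_{\mathbb P}(n^{-1/2})$ for i.i.d. $\mathcal N(0,1)$ data. Then, for every $\gamma\in(0,1]$,*
$$\sup\ \frac{\mathbb E(T_n-\mu)^2}{v^1_{\lceil\gamma n\rceil}(F)}\to\infty,$$
*where the supremum is over processes satisfying Assumption 2.*

So the factor in (i) may diverge arbitrarily slowly, but for an efficient estimator it cannot stay bounded. The proof is in Section A.6.

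### 2.5 Comparison with Exact MLE and Plug-in MLE

Under the conditions that TYZ impose for joint estimation, the density is comparable to $|\omega|^{-\alpha}$ on $[-\pi,\pi]$ and asymptotic to a multiple of it at zero. Both of our assumptions then hold. The estimator $\widetilde\mu_n$ and the exact MLE of $\mu$ are both asymptotically equivalent to the BLUE. Knowing the parametric model therefore brings no first-order gain for the mean, for any memory type.

The plug-in MLE of Lieberman, Rosemarin and Rousseau (2012) requires a preliminary estimator of $\mu$ with error of order essentially $n^{-(1-\alpha)/2}$. The sample mean fails this requirement when $\alpha<-1$, since its variance is at least of order $n^{-2}$. The Hankel estimator meets it for every $\alpha<1$, with no lower bound on $\alpha$. A fixed infinitely smooth taper also gives this rate, by Lemma B.3, but being linear it cannot satisfy (3).

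## 3 Examples

### 3.1 ARFIMA and Nearly Integrated Processes

For an ARFIMA$(p,d,q)$ process, $f(\omega)=|1-e^{i\omega}|^{-2d}f_{\rm ARMA}(\omega)$ with $f_{\rm ARMA}$ positive and continuous. Assumption 1 holds with $D=\max f_{\rm ARMA}/\min f_{\rm ARMA}$. Hence Theorem 2.3 is uniform over $d\in(-\infty,1/2)$, including the noninvertible range and values arbitrarily close to nonstationarity.

For an AR(1) process with coefficient $\phi$, the function $g$ is proportional to $s^2/\{(1-\phi)^2+4\phi s^2\}$ with $s=\sin(\omega/2)$. So $D=1$ for all $|\phi|<1$.

### 3.2 Fractional Gaussian Noise and Fractional Ornstein–Uhlenbeck Process

For fractional Gaussian noise, $\alpha=2H-1$. For the sampled fractional Ornstein–Uhlenbeck process, $\alpha=\max\{0,2H-1\}$; see Section 3 of TYZ. Both densities are positive and continuous away from zero, so both assumptions hold. The same $\widetilde\mu_n$ is efficient for these two models and for Gaussian ARFIMA, without being told which one generated the data.

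### 3.3 Flat Zeros and Spectral Gaps

The densities $\exp(-|\omega|^{-a})$ with $a>0$, and $\mathbf 1\{|\omega|\ge\theta\}$ with $0<\theta<\pi$, lie outside every power-law model. Both satisfy Assumption 1 with $D=1$. For the second, binomial weights give $v_m^1(F)\le2\pi\cos^{2(m-1)}(\theta/2)$, so the Hankel estimator converges exponentially fast.

### 3.4 Hidden Periodicities

Add $J$ sinusoids to a stationary process with spectral measure $F_0$. Their amplitudes and phases are arbitrary, and their unknown frequencies $\theta_j$ lie in $[\theta,\pi]$. Put $\ell_j=\lfloor\pi/\theta_j\rfloor$. Weights proportional to $(1,-2\cos\ell_j\theta_j,1)$ at lags $0,\ell_j,2\ell_j$ are nonnegative and annihilate the $j$th sinusoid.

Convolve these filters with an optimal filter for $F_0$, and apply the pathwise inequality (7) below. For $n\ge6$ this gives
$$\mathbb E(\widehat\mu_n-\mu)^2\le4\,v^1_{\lfloor n/6\rfloor}(F_0)\qquad\text{whenever }J\le\frac{n\theta}{12\pi}.$$
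The number of nuisance sinusoids may thus be proportional to $n$, with no separation condition and no logarithmic loss.

## 4 Conclusion

The BLUE of the mean cannot be matched uniformly, but its stable versions can. One estimator competes, for every stationary process, with all filters whose length times the square root of their gain is at most a fixed fraction of $n$. No estimator can enlarge this range by more than a constant factor. Under a one-sided shape condition the same estimator competes with the BLUE itself, and under regular variation a modification is exactly efficient.

Two questions remain. For Gaussian processes and arbitrary estimators, the largest oracle length that admits a finite ratio lies between about $n/2$ and $2n/3$. We also do not know whether $v_{\lfloor n/12\rfloor}$ in Theorem 2.3 can be replaced by $v_n$ for some estimator.

## A Appendix: Proof of Theorems

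### A.1 Proof of Theorem 2.1

The form $\mathcal H$ is bilinear and symmetric, and $\mathcal W_N^K$ is compact and convex. By von Neumann's minimax theorem and symmetry, $\widehat\mu_n^K$ also equals $\max_w\min_u\mathcal H(u,w)$. Hence, for *every* $w\in\mathcal W_N^K$,
$$\min_{u\in\mathcal W_N^K}\mathcal H(u,w)\le\widehat\mu_n^K\le\max_{u\in\mathcal W_N^K}\mathcal H(u,w).\tag{6}$$

Take $h\in\mathcal W_m^K$, $\ell=N-m+1$ and $w=h*k_\ell\in\mathcal W_N^K$. Put $Y_t:=\sum_jh_j(X_{t+j}-\mu)$. Since $u*w=(u*k_\ell)*h$,
$$\mathcal H(u,w)-\mu=\sum_{t=1}^{2N-m}(u*k_\ell)_{t-1}Y_t.$$
By Parseval's identity, $\|u*k_\ell\|_2^2\le K^2\|k_\ell\|_2^2=K^2/\ell$ for all $u\in\mathcal W_N^K$. Then (6) and the Cauchy–Schwarz inequality give, for every data sequence,
$$(\widehat\mu_n^K-\mu)^2\le\frac{K^2}{N-m+1}\sum_{t=1}^{2N-m}Y_t^2.\tag{7}$$
As $\mathbb EY_t^2=\int|h(\omega)|^2F(d\omega)$, minimizing over $h$ proves (2).

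For $m=\lceil n/3\rceil$ we have $3m\le2N+2$, so $2N-m\le4(N-m+1)$. This proves (3).

For (4), apply Lemma B.1 with $\ell=\lceil4m\sqrt K\rceil$. It gives $v^1_{m+2\ell-2}(F)\le v_m^K(F)$, and $m+2\ell-2\le9m\sqrt K\le n/3$. Now use (3). ∎

### A.2 Proof of Corollary 2.2

If $u,w\in\mathcal W_N^1$, then $u*w$, padded with a zero if necessary, lies in $\mathcal W_n^1$. So (1) gives, for $x,y\in\mathbb R^n$,
$$\min_{h\in\mathcal W_n^1}h^\top y\le\widehat\mu_n(x+y)-\widehat\mu_n(x)\le\max_{h\in\mathcal W_n^1}h^\top y.\tag{8}$$
Hence $\widehat\mu_n$ is passive.

Now let $T$ be passive. By Fourier inversion, any $y\in\mathbb R^m$ is a sum of $m$ sinusoids with amplitudes at most $\max_t|y_t|$. So $T$ is Lipschitz and differentiable almost everywhere. Differentiating along constants and sinusoids shows that $\nabla T\in\mathcal W_m^1$ wherever it exists.

Suppose that $\mathbf X=(X_1,\dots,X_m)^\top$ has nonsingular covariance $\Sigma$, and put $w:=\mathbb E\nabla T(\mathbf X)\in\mathcal W_m^1$. As in Cacoullos (1982), Gaussian integration by parts gives $\mathrm{Cov}(w^\top\mathbf X,T)=w^\top\Sigma w$. By the Cauchy–Schwarz inequality,
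$$\mathrm{Var}\,T\ge w^\top\Sigma w\ge v_m^1(F).$$
The singular case follows by adding independent Gaussian white noise whose variance tends to zero. The bound is attained by an optimal filter in $\mathcal W_m^1$, which is passive. Now apply (3). ∎

### A.3 Proof of Theorem 2.3

Let $m=\lfloor n/12\rfloor$, let $w$ be a symmetric filter attaining $v_m(F)$, and write $s=\sin(\omega/2)$. We construct $h\in\mathcal W^1_{4m-1}$ whose variance is at most $178Dv_m(F)$. Since $4m-1\le n/3$, the theorem then follows from (3).

**Step 1: a filter of gain one.** The filter $w*k_m$ is symmetric of length $2m-1$. Hence $|w(\omega)k_m(\omega)|=|R(s)|$ for a real even polynomial $R$ of degree at most $2m-2$ with $R(0)=1$. Since $|k_m(\omega)|\le1/(m|s|)$,
$$\int_{-\pi}^\pi R(s)^2g(\omega)\,d\omega\le m^{-2}v_m(F).\tag{9}$$

The idea is to move the peak of $R$ to the origin, where the noise is weaker. Let $s_0\in[0,1)$ maximize $R(s)^2\sqrt{1-s^2}$ on $[-1,1]$, and put $M:=|R(s_0)|$. Then
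$$M^2\sqrt{1-s_0^2}\ge1,\qquad R(y)^2\le M^2\sqrt{\frac{1-s_0^2}{1-y^2}}\quad(|y|<1).\tag{10}$$
Define
$$y_\pm:=s_0\pm(1-s_0)s,\qquad q(s):=(1-s^2)\,\frac{R(y_+)R(y_-)}{M^2}.$$
The polynomial $q$ is even, has degree at most $4m-2$, and satisfies $q(0)=1$. As $s^2=(1-\cos\omega)/2$, there is a symmetric filter $h$ of length $4m-1$ with $|h(\omega)|=|q(s)|$.

For $0\le s<1$ we have $1-y_\pm=(1-s_0)(1\mp s)$ and
$$1+y_-\ge(1+s_0)(1-s),\qquad(1+y_+)(1+y_-)\ge(1+s_0)^2(1-s^2).$$
Consequently
$$1-y_-^2\ge(1-s_0^2)(1-s^2),\qquad(1-y_+^2)(1-y_-^2)\ge(1-s_0^2)^2(1-s^2)^2.\tag{11}$$
By (10) and the second inequality in (11), $q(s)^2\le1-s^2$. So $h$ has gain one.

**Step 2: its variance under $g$.** By (10) and the first inequality in (11), $q(s)^2/\sqrt{1-s^2}\le R(y_+)^2/M^2$. Regard $g$ as a function of $s\in(0,1)$. Since $y_+\ge s$, Assumption 1 gives $g(s)\le Dg(y_+)$. Substituting $y=y_+$,
$$\int_0^1\frac{q(s)^2g(s)}{\sqrt{1-s^2}}\,ds\le\frac{D}{M^2(1-s_0)}\int_{s_0}^1R(y)^2g(y)\,dy\le\frac{D\sqrt{1-s_0^2}}{M^2(1-s_0)}\int_0^1\frac{R(y)^2g(y)}{\sqrt{1-y^2}}\,dy.$$
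By (10), the last prefactor is at most $D(1+s_0)\le2D$. As $d\omega=2\,ds/\sqrt{1-s^2}$, inequality (9) yields
$$\int_{-\pi}^\pi|h(\omega)|^2g(\omega)\,d\omega\le2Dm^{-2}v_m(F).\tag{12}$$

**Step 3: the lowest frequencies.** Let $I:=[-1/(4m),1/(4m)]$ and $g_*(\omega):=\inf_{|\omega|\le\omega'<\pi}g(\omega')$, so that $g_*\le g\le Dg_*$. For $z>0$, the set $\{g_*>z\}$ equals $\{a(z)<|\omega|<\pi\}$ up to a null set. Here $a(z)>0$, because $f$ is integrable and $s^{-2}$ is not.

Apply Lemma B.2 to the levels with $a(z)\le1/(4m)$. The other levels do not meet $I$. This gives
$$F(I)\le D\int_0^\infty\!\!\int_{I\cap\{g_*>z\}}\frac{d\omega}{s^2}\,dz\le16D\int_0^\infty\!\!\int_{\{g_*>z\}}\frac{|w(\omega)|^2}{s^2}\,d\omega\,dz\le16Dv_m(F).$$
Outside $I$ we have $|s|\ge1/(9m)$, so $f\le81m^2g$. Together with $|h(\omega)|\le1$ and (12),
$$\int|h(\omega)|^2f(\omega)\,d\omega\le(16+162)Dv_m(F).\qquad∎$$

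### A.4 Proof of Theorem 2.4

**(i)** If $n\ge2m-1$, then $m\le N$ and (2) applies.

Let $n\le2m-3$. For $p\in\{m-1,m\}$, let $X_t=\mathbf 1\{t\equiv U\bmod p\}$ with $U$ uniform modulo $p$. This process is stationary with mean $1/p$, and the filter $k_p$ shows that $v_m^K=0$. Under both processes, the event
$$X_t=\mathbf 1\{t=m-1\}\quad\text{for }1\le t\le2m-3$$
has positive probability. An estimator with a finite ratio would have to equal both $1/(m-1)$ and $1/m$ on that sample.

**(ii), upper bound.** If $n<24$, then (2) gives $\rho\le4K^2$, which suffices because $m/n>1/24$. Otherwise take $\ell=\lfloor n/24\rfloor+1$ and $m'=m+2\ell-2\le5N/6$. Lemma B.1 gives $v_{m'}^{K'}\le v_m^K$ with $K'=\max\{1,13Km^2/\ell^2\}$. By (2), $\widehat\mu_n^{K'}$ has risk at most $7K'^2v_m^K(F)$, which is the required bound.

**(ii), lower bound.** The processes $X_t=\mu+\xi$ with $\xi\sim\mathcal N(0,1)$ have $v_m^K=1$ and minimax risk 1. Hence $\rho\ge1$.

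Put $\ell=\lfloor(m-1)/2\rfloor\ge m/4$, $\varepsilon=\pi/(\ell\sqrt K)$ and $\delta=n\varepsilon$. We show that $\rho\ge1/(2\delta^4)$, which is at least $\frac12K^2(m/(4\pi n))^4$. We may assume that $\delta\le1$.

Let $\Theta$ be uniform on $(-\pi,\pi]$, and let $S_t$ be $\Theta+\varepsilon t$ reduced modulo $2\pi$ to this interval. Consider the stationary processes
$$X_t=\cos S_t,\qquad X'_t=1-(1-\cos S_t)\mathbf 1\{|S_t|\le\delta\}.$$
The filter with weights $(1,-2\cos\ell\varepsilon,1)/(2-2\cos\ell\varepsilon)$ at lags $0,\ell,2\ell$ annihilates $X$. Its length is at most $m$, and its gain is at most $\sin^{-2}(\ell\varepsilon/2)\le\pi^2/(\ell\varepsilon)^2=K$. So any estimator $T$ with a finite ratio satisfies $T(X)=0$ almost surely.

On the event $\{-\delta\le\Theta\le0\}$ the two samples coincide. The mean of $X'$ exceeds $1/2$, so the risk of $T$ at $X'$ is at least $\delta/(8\pi)$. On the other hand, for $X'$,
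$$v_m^K\le\mathrm{Var}\,X'_t\le\mathbb E(1-X_t')^2\le\frac{\delta^5}{4\pi}.$$
The ratio is therefore at least $1/(2\delta^4)$. ∎

### A.5 Proof of Theorem 2.5

**(i)** We use only $\mu\in\{0,1\}$, so we may assume $0\le T\le1$. Let $A,B,\xi_t$ be independent standard normal variables, and let $U$ be independent of them and uniform on $(1,2)$. Put
$$X_t=\mu+A\cos(\varepsilon Ut)+B\sin(\varepsilon Ut)+\varepsilon^{5/2}\xi_t.$$
Given $U$, this is a stationary Gaussian process. The three-term filter that annihilates the frequency $\varepsilon U$ has weights of order $\varepsilon^{-2}$. Hence $v_3=O(\varepsilon)$ uniformly in $U$. Compare $X$ with
$$X^\circ_t=(\mu+A)+\varepsilon t\,BU-\tfrac12\varepsilon^2t^2AU^2+\varepsilon^{5/2}\xi_t.$$
For fixed $n$, the two samples have conditional means given $(A,B,U)$ that differ by $O((|A|+|B|)\varepsilon^3)$. Their unconditional laws are therefore within $O(\varepsilon^{1/2})$ in total variation.

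The sample $X^\circ$ is obtained from $V_\mu=(\mu+A,BU,AU^2)$ by a randomization that does not depend on $\mu$. The vector $V_\mu$ has a positive density on the open set $\{(x,y,z):1<z/(x-\mu)<4\}$. The sets for $\mu=0$ and $\mu=1$ both contain $(3,0,4)$. So the total variation distance between $V_0$ and $V_1$ is $1-2c_0$ for an absolute constant $c_0>0$.

For small $\varepsilon$, the distance between the two unconditional laws of $X$ is thus at most $1-c_0$. Since $T^2+(T-1)^2\ge1/2$,
$$\mathbb E_0T^2+\mathbb E_1(T-1)^2\ge c_0/2.$$
Hence some fixed $(\mu,U)$ has risk at least $c_0/4$. For small $\varepsilon$ it also has $v_3<\eta$.

Finally, replace the sinusoid by a unit-variance Gaussian AR(2) process with characteristic roots $re^{\pm i\varepsilon U}$. The resulting process is ARMA(2,2). As $r\uparrow1$, its covariance matrices converge to the previous nonsingular ones. So $v_3$ and the risk of the bounded estimator $T$ converge as well, and $c=c_0/8$ works.

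**(ii)** We may take $n=3p$. Let $\theta=(\theta_1,\dots,\theta_p)$ range over a small open ball centered at $(2\pi j/(2p+1))_{j\le p}$. The polynomial $\prod_j(z^2-2z\cos\theta_j+1)$ is then close to $1+z+\dots+z^{2p}$ and has positive coefficients. After normalization it gives $h\in\mathcal W^1_{2p+1}$, which annihilates
$$Z_t=\sum_{j=1}^p(A_j\cos\theta_jt+B_j\sin\theta_jt).$$
With independent standard normal $A_j,B_j$, the process $\mu+Z$ is stationary Gaussian with $v^1_{2p+1}=0$.

We claim that the analytic map $(\theta,A,B)\mapsto(Z_1,\dots,Z_{3p})$ has a Jacobian that is not identically zero. Filtering by $h$ maps $\mathbb R^{3p}$ onto $\mathbb R^p$, and the derivatives in $(A,B)$ span its kernel. It maps the derivative in $\theta_j$ to
$$\mathrm{Re}\{(A_j-iB_j)h'(\theta_j)e^{i\theta_jt}\},\qquad1\le t\le p.$$
Since $h'(\theta_j)\ne0$, we can choose $A_j,B_j$ so that this vector is $\cos(\theta_j(t-1))$. These $p$ vectors are linearly independent, which proves the claim.

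The Jacobian is therefore nonzero almost everywhere, so $(Z_1,\dots,Z_{3p})$ has a density when $\theta$ is uniform on the ball. If $T$ had zero risk for all $\mu$ and $\theta$, each of the uncountably many disjoint sets $\{T=\mu\}$ would have positive Lebesgue measure. This is impossible. ∎

### A.6 Proof of Theorem 2.6

**(i)** We have $|\widetilde\mu_n-\mu|\le|\widehat\mu_n-\mu|+\Lambda_n|\Delta_n|$. Apply (3) to the three Hankel estimators involved and use the triangle inequality in $L^2$.

**(ii)** Put $b_n:=f(1/n)/n$, which is regularly varying of index $\alpha-1$. Write $\kappa=\kappa(\alpha)$ and $M_n(\lambda):=\sum_ja^\lambda_{n,j}(X_{j+1}-\mu)$.

**Step 1: $\mathbb EM_n(\lambda_0)^2\sim\kappa b_n$.** By Lemma B.4, we may apply Lemma B.3 to $|a_n^{\lambda_0}(\omega)|^2$ with $\beta=2-\alpha$. So $b_n^{-1}\int|a_n^{\lambda_0}|^2dF$ converges to a limit that depends only on $\alpha$. Taking $f=f_\alpha$ and using (5) identifies the limit as $\kappa$. This step applies to every measure covered by Lemma B.3.

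**Step 2: $v_n(F)\sim\kappa b_n$.** Step 1 gives the upper bound. For the lower bound we localize, as in Máté, Nevai and Totik (1991). Let $w$ attain $v_n(F)$. Fix $\varepsilon>0$, and put $j=\lfloor\varepsilon n\rfloor$, $n'=n+j$ and
$$q(\omega)=w(\omega)\Big(\frac{1+e^{i\omega}}2\Big)^j.$$
This is a filter of length $n'$. The covariance of the BLUE with any linear unbiased estimator equals the variance of the BLUE, so
$$v_{n'}(f_\alpha)=\int q(\omega)\overline{a_{n'}^{\lambda_0}(\omega)}f_\alpha(\omega)\,d\omega.$$

Fix a small $\delta>0$. Since $v_n(F)\le v_1(F)$, Lemma B.5 gives $\max|w(\omega)|\le e^{o(n)}$. The integral over $|\omega|>\delta$ is therefore exponentially small. By the Cauchy–Schwarz inequality, the squared modulus of the integral over $|\omega|\le\delta$ is at most
$$v_n(F)\int_{|\omega|\le\delta}|a_{n'}^{\lambda_0}(\omega)|^2\,\frac{f_\alpha(\omega)^2}{f(\omega)}\,d\omega\ \sim\ v_n(F)\,\frac{\kappa\,(n')^{2\alpha-2}}{b_{n'}}.$$
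Here Step 1 was applied to $f_\alpha^2/f$, which is regularly varying of index $-\alpha$. By (5),
$$v_n(F)\ge(1+o(1))\kappa b_{n'}\sim\kappa(1+\varepsilon)^{\alpha-1}b_n.$$
Let $\varepsilon\to0$. The same covariance identity, now under $F$, shows that the difference between $\mu+M_n(\lambda_0)$ and the BLUE has variance $\mathbb EM_n(\lambda_0)^2-v_n(F)=o(b_n)$.

**Step 3: $\widehat\lambda\to\lambda_0$ in probability.** The numbers $\psi(j/\ell)$ sum to zero, so $Q_\ell$ does not depend on $\mu$. Let $\Psi_\ell(\omega)=\ell^{-1}\sum_j\psi(j/\ell)e^{ij\omega}$. Repeated summation by parts gives $|\Psi_\ell(\omega)|\le C_r(1+\ell|\omega|)^{-r}$ for every $r$. Also $\Psi_\ell(x/\ell)\to\int\psi(u)e^{ixu}du$. By Lemma B.3, $\mathbb EQ_\ell\sim c\,b_\ell$ with $c>0$.

By Gaussianity,
$$\mathrm{Var}\,Q_\ell=2\iint|k_{n-\ell}(\omega-\omega')|^2\,|\Psi_\ell(\omega)|^2|\Psi_\ell(\omega')|^2\,F(d\omega)F(d\omega').$$
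The region where $|\omega|$ or $|\omega'|$ exceeds $\delta$ contributes $o(b_\ell^2)$. On the rest, substitute $(\omega,\omega')=(x,x')/\ell$. Since $n/\ell\to\infty$, the first factor tends to zero for $x\ne x'$. Dominated convergence, using (13) below, gives $\mathrm{Var}\,Q_\ell=o(b_\ell^2)$.

The same holds with $2\ell$ in place of $\ell$. Hence $Q_\ell/Q_{2\ell}\to2^{1-\alpha}$ and $\widehat\lambda\to\lambda_0$ in probability.

**Step 4: substituting $\widehat\lambda$.** The function $M_n$ is holomorphic on $\mathrm{Re}\,\lambda>0$, and $\lambda_0>1/2$. On the circle $|\lambda-\lambda_0|=1/4$, Lemmas B.4 and B.3 with $\beta=3/2-\alpha$ give $\mathbb E|M_n(\lambda)|^2=O(b_n)$ uniformly. Cauchy's formula then yields
$$\mathbb E\sup_{|\lambda-\lambda_0|\le1/8}|M_n'(\lambda)|^2=O(b_n).$$
By Step 3, $M_n(\widehat\lambda)-M_n(\lambda_0)=o_{\mathbb P}(b_n^{1/2})$. So $\check\mu_n$ differs from the BLUE by $o_{\mathbb P}(b_n^{1/2})$.

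**Step 5: $\mathbb P(\widetilde\mu_n\ne\check\mu_n)\to0$.** Adenstedt's weights are nonnegative, so (3) and Step 1 give $\widehat\mu_n-\mu=O_{\mathbb P}(b_n^{1/2})$. Hence $\check\mu_n-\widehat\mu_n=O_{\mathbb P}(b_n^{1/2})$. It remains to show that $|\Delta_n|$ is not of smaller order.

Define $y\in\mathbb R^n$ by
$$y_t=\int_1^2\sin\Big(\frac xn\Big(t-\frac{n+1}2\Big)\Big)dx.$$
Let $\Sigma$ be the covariance matrix of the sample, and put $\tau^2:=n^{-1}\inf_{[1/n,2/n]}f$, which is of exact order $b_n$. For any $c\in\mathbb R^n$,
$$(c^\top y)^2\le n\int_{1/n}^{2/n}\Big|\sum_tc_te^{it\omega}\Big|^2d\omega\le\tau^{-2}c^\top\Sigma c.$$
So $\Sigma-\tau^2yy^\top$ is positive semidefinite. The sample therefore has the law of $\mathbf X'+\tau\xi y$, with $\xi\sim\mathcal N(0,1)$ independent of $\mathbf X'$.

Let $r=\lceil n/3\rceil$ and $h\in\mathcal W_r^1$. Bernstein's inequality gives $|e^{-i(r-1)\omega/2}h(\omega)-1|\le r|\omega|/2$. The last block is centered at $(n+1)/2+(n-r)/2$, so $h$ applied to the last block of $y$ is at least
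$$\int_1^2\Big\{\sin\frac{x(n-r)}{2n}-\frac{xr}{2n}\Big\}dx\ \longrightarrow\ 3\Big(\cos\frac13-\cos\frac23\Big)-\frac14>\frac15.$$
In the same way, $h$ applied to the first block is at most $-1/5$ for large $n$. By (8), the function $z\mapsto\Delta_n(\mathbf X'+zy)$ increases with slope at least $2/5$. Conditioning on $\mathbf X'$ gives $\mathbb P(|\Delta_n|\le\eta)\le2\eta/\tau$ for all $\eta>0$. Consequently
$$\mathbb P(\widetilde\mu_n\ne\check\mu_n)\le\mathbb P\big(|\check\mu_n-\widehat\mu_n|>\sqrt{\Lambda_nb_n}\big)+\mathbb P\big(|\Delta_n|\le\sqrt{b_n/\Lambda_n}\big)\to0.$$
The BLUE is exactly $\mathcal N(\mu,v_n(F))$, which completes the proof of (ii).

**(iii)** Fix $a>0$ and an odd integer $j>2/\gamma$, and put $\theta_n=j\pi/n$. With $A,B,\xi_t$ independent standard normal, let
$$X_t=\xi_t+an^{-1/2}(A\cos\theta_nt+B\sin\theta_nt).$$
For each large $n$ this process satisfies Assumption 2. Given $A$ and $B$, the sample is a standard normal vector shifted by a vector of bounded norm. By contiguity, $\sqrt n(T_n-\bar X_n)\to0$ in probability under these processes too, where $\bar X_n$ is the sample mean.

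The variable $\sqrt n\bar X_n$ is centered normal with variance $1+a^2|k_n(\theta_n)|^2\to1+4a^2/(j\pi)^2$. By Fatou's lemma,
$$\liminf_n n\,\mathbb ET_n^2\ge1+\frac{4a^2}{(j\pi)^2}.$$
For $\ell=\lfloor2n/j\rfloor\le\gamma n$ we have $k_\ell(\theta_n)\to0$, so $\limsup_n n\,v^1_{\lceil\gamma n\rceil}\le j/2$. Since $a$ is arbitrary, the ratio diverges. ∎

## B Supplement: Some Useful Lemmas

We use Bernstein's inequality in the following form. If $W(\omega)=\sum_jc_je^{i\nu_j\omega}$ is a finite sum with real $|\nu_j|\le\nu$, then $\sup|W'|\le\nu\sup|W|$.

The first lemma trades gain for length.

**Lemma B.1.** *For $\ell\ge2$ and $K'=\max\{1,13Km^2/\ell^2\}$, we have $v^{K'}_{m+2\ell-2}(F)\le v_m^K(F)$.*

*Proof.* Let $w$ be a symmetric minimizer for $v_m^K(F)$. The function $W(\omega)=e^{-i(m-1)\omega/2}w(\omega)$ is real and even, with $W(0)=1$. Bernstein's inequality gives $|W''|\le Km^2/4$, so $|w(\omega)|\le1+Km^2\omega^2/8$.

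Let $\omega\in[-\pi,\pi]$ not be a multiple of $2\pi/\ell$. By the discrete Parseval identity,
$$1=\sum_{j=0}^{\ell-1}|k_\ell(\omega+2\pi j/\ell)|^2=|k_\ell(\omega)|^2\sum_{j=0}^{\ell-1}\frac{\sin^2(\omega/2)}{\sin^2(\omega/2+\pi j/\ell)}.$$
Two of the points $\omega/2+\pi j/\ell$ lie within $\pi/\ell$ of $\pi\mathbb Z$, and at least one of them has $j\neq0$. Keeping that term and the term $j=0$ gives
$$|k_\ell(\omega)|^2\le(1+\ell^2\omega^2/\pi^4)^{-1}.$$
By continuity this holds on all of $[-\pi,\pi]$. Since $\pi^4/8<13$, the filter $w*k_\ell*k_\ell$ has gain at most $K'$. Its transfer function is bounded in modulus by $|w(\omega)|$, so its variance is at most that of $w$. ∎

**Lemma B.2.** *If $w\in\mathcal W_m$ and $0<a\le1/(4m)$, then*
$$\int_{a<|\omega|<\pi}\frac{d\omega}{\sin^2(\omega/2)}\le16\int_{a<|\omega|<\pi}\frac{|w(\omega)|^2}{\sin^2(\omega/2)}\,d\omega.$$

*Proof.* Let $\|\cdot\|$ and $\|\cdot\|_J$ be the $L^2$ norms on $\{a<|\omega|<\pi\}$ and on $J=\{a<|\omega|<2a\}$. Put $E(\omega)=1/(1-e^{i\omega})$ and $S=(w-1)E$. Then $S$ is a polynomial in $e^{i\omega}$ with fewer than $m$ coefficients, so
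$$\max|S|^2\le\frac m{2\pi}\int_{-\pi}^\pi|S|^2\le\frac m{2\pi}\big(\|S\|^2+2a\max|S|^2\big).$$
As $2am\le1/2$, this gives $\max|S|^2\le m\|S\|^2/5$, and hence $\|S\|_J\le\|S\|/3$.

Direct integration gives $\|E\|^2=\cot(a/2)$ and $\|E\|_J^2=1/\sin a\ge\|E\|^2/2$. Therefore
$$\tfrac23\|E\|\le\|E\|_J\le\|wE\|+\|S\|_J\le\|wE\|+\tfrac13(\|wE\|+\|E\|).$$
This rearranges to $\|E\|\le4\|wE\|$. ∎

**Lemma B.3.** *Let $F$ be a finite symmetric measure with density $f(\omega)=|\omega|^{-\alpha}L(|\omega|)$ near zero, where $\alpha<1$ and $L$ is slowly varying. Put $b_n=f(1/n)/n$ and let $\beta>1-\alpha$. Then $\int(1+n|\omega|)^{-\beta}F(d\omega)=O(b_n)$. If $|\phi_n(\omega)|\le C(1+n|\omega|)^{-\beta}$ and $\phi_n(x/n)\to\phi(x)$ for all $x$, then*
$$b_n^{-1}\int\phi_n\,dF\to\int_{\mathbb R}\phi(x)|x|^{-\alpha}dx.$$

*Proof.* Choose $0<\eta<\min\{1-\alpha,\ \beta-1+\alpha\}$. By Potter's bounds (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6), there is $\delta>0$ such that, for large $n$ and $0<|x|\le n\delta$,
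$$f(x/n)/f(1/n)\le2\max\{|x|^{-\alpha-\eta},|x|^{-\alpha+\eta}\}.\tag{13}$$
The region $|\omega|>\delta$ contributes $O(n^{-\beta})=o(b_n)$. On the rest, substitute $\omega=x/n$ and use dominated convergence. ∎

**Lemma B.4.** *Uniformly for $\lambda$ in a compact subset of $\{\mathrm{Re}\,\lambda>0\}$, $n\ge2$ and $|\omega|\le\pi$,*
$$|a_n^\lambda(\omega)|\le C(1+n|\omega|)^{-\mathrm{Re}\,\lambda}.$$
*Moreover, $a_n^\lambda(x/n)$ converges for each real $x$.*

*Proof.* By the binomial theorem,
$$a_n^\lambda(\omega)=\frac1{\mathrm B(\lambda,\lambda)}\int_0^1u^{\lambda-1}(1-u)^{\lambda-1}(1-u+ue^{i\omega})^{n-1}du.$$
This gives uniform boundedness and, by dominated convergence, the second claim.

Put $\sigma=\mathrm{Re}\,\lambda$ and $d=|1-e^{i\omega}|\ge2|\omega|/\pi$. We may suppose that $(n-1)d\ge1$. The point $u_0=1/(1-e^{i\omega})$ has real part $1/2$, and the integrand is holomorphic for $0<\mathrm{Re}\,u<1$. Deform the path to the segments $[0,u_0]$ and $[u_0,1]$.

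On the first segment, write $u=zu_0$ with $0<z<1$. Then $1-u+ue^{i\omega}=1-z$, $|u|=z/d$ and $\frac12\le|1-u|\le1+z/d$. The second segment is symmetric, with $u$ and $1-u$ interchanged. With $y=z/d$ we obtain
$$|a_n^\lambda(\omega)|\le C\int_0^\infty y^{\sigma-1}(1+y)^\sigma e^{-(n-1)d\,y}\,dy\le C'((n-1)d)^{-\sigma}.\qquad∎$$

The last lemma is classical, and we include its short proof.

**Lemma B.5.** *Let $f\ge0$ be integrable with $\int\log f>-\infty$. For each $r\in(0,1)$ there is $C_r$ such that, for all $n$ and all $w\in\mathcal W_n$,*
$$\max_\omega|w(\omega)|^2\le C_r\,r^{-2n}\int|w(\omega)|^2f(\omega)\,d\omega.$$

*Proof.* Reflecting roots in the unit circle, write $|w(\omega)|=c\prod_j|1-z_je^{i\omega}|$ with fewer than $n$ factors and $|z_j|\le1$. Let $P$ be the Poisson kernel at $re^{i\theta}$, normalized as a probability density. It is bounded by a constant $c_r$.

For $|z|\le1$ we have $|1-rz|\ge r|1-z|$. Hence
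$$\exp\int P\log|w|=c\prod_j|1-rz_je^{i\theta}|\ge r^n|w(\theta)|.$$
Jensen's inequality now gives
$$c_r\int|w|^2f\ge\exp\int P\log(|w|^2f)\ge r^{2n}|w(\theta)|^2\exp\Big(-c_r\int|\log f|\Big).$$
Since $\theta$ is arbitrary, the lemma follows. ∎
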